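# SPEEDUP LIMITS FOR REGENERATIVE SIMULATION OF REVERSIBLE MARKOV CHAINS WITH STATE-DEPENDENT BRANCHING ON A SHARED CONTROLLER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tang, Glynn, and Zheng (2025) compute simulation-based predictions from independent regenerative cycles, which they run on GPU threads that share a controller. We study how much speedup such threads can deliver. In our model, the current state of a thread determines which branch of code produces its next transition, and the controller issues one branch at a time. A schedule may use the transition matrix and the whole past, but not future transitions. For every irreducible, positive recurrent, reversible chain and every number $W$ of threads, we determine the optimal expected time per transition within a universal factor of 34. The bounds depend only on $W$ and on the stationary frequencies $p_c$ and costs $d_c$ of the branches. Linear speedup is possible if and only if $R=(\sum_c\sqrt{p_cd_c})^2$ is finite. In that case the optimal time is asymptotically between $R/(2W)$ and $R/W$, and neither constant can be improved. The lower bound fails without reversibility.

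## 1 INTRODUCTION

Simulation-based prediction forecasts a stochastic system whose state is only partly observed. Given a Markov chain $(X_u:u\ge 0)$ with stationary distribution $\pi$ and an observation function $f$, the target is

$$k_t(y)=\mathbb E[f(X_t)\mid f(X_0)=y,\ X_0\sim\pi].$$

Lim and Glynn (2023) estimate it from one long path, launching $m-1$ sub-paths of length $t$ at each visit to $f^{-1}(y)$. Tang, Glynn, and Zheng (2025) replace the long path by $M$ independent regenerative cycles, prove a strong law and a central limit theorem, and run the cycles on a Graphics Processing Unit (GPU). They point out that GPU threads share a controller, and argue that the cycles suit this architecture because they are structurally similar. Their evidence on running time is an experiment with the M/M/1 queue, which is a reversible chain.

Cycles with the same law need not execute the same instructions at the same time. The test "$f(x)=y$" in their Algorithm 1 already sends threads to different code, and a model with many operating modes has many such branches. A lower bound on the time of the best possible implementation faces two difficulties:

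1. The controller can hold threads back until others reach the same branch, so the threads need not be anywhere near a joint steady state.
2. A branch may contain many states, which predict the later branches of a thread. The controller can try to group threads that will then stay together.

Earlier work studies particular execution schemes. Glynn and Heidelberger (1991) analyze completion times on independent processors, where these issues do not arise. Sanders (1995) models control flow on a shared controller by a Markov chain. He shows that optimizing the instruction loop is NP-hard in general, and solves a randomized variant in closed form. Han and Abdelrahman (2011) delay loop iterations so that threads take the same branch. Dance et al. (2025) bound the gain of one vectorized implementation of Markov chain Monte Carlo over another. Delaying threads and allocating effort by a square-root rule are established ideas, and our upper bound uses them. We are not aware of an earlier lower bound for all adaptive schedules in this setting, apart from the trivial fact that the speedup is at most $W$.

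We prove such a bound. Let $\gamma(W)$ be the optimal expected time per simulated transition, as defined in Section 2, and let

$$\Gamma(W)=\inf\Big\{\sum_c\frac{p_cd_c}{b_c}:\ b_c\in\{1,2,\dots\},\ \sum_c(b_c-1)\le W-1\Big\}.\tag{1}$$

Our main result is that, for every reversible chain in this model and every $W$,

$$\Gamma(W)/34\le\gamma(W)\le\Gamma(W).$$

The constant does not depend on the number of states, the number of branches, or the mixing time.

In Section 3.1, we give a threshold schedule that achieves the upper bound and uses only the branch frequencies and costs.

In Section 3.2, we construct a potential function on the joint states of the threads. Coppersmith, Tetali, and Winkler (1993) used a potential built from hitting times to control two reversible walks moved by an adversary. Ours must handle $W$ walks and arbitrary sets of states, and we obtain it by counting dimensions in a space of rational functions.

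In Section 3.3, we deduce the lower bound. In Section 4, examples show how sharp it is and how much a good schedule gains over synchronous execution.

## 2 THE MODEL, NOTATIONS, AND ASSUMPTIONS

Let $P$ be an irreducible, positive recurrent transition matrix on a finite or countable set $S$, with stationary distribution $\pi$. It is *reversible* if $\pi(x)P(x,x')=\pi(x')P(x',x)$ for all $x,x'$. Fix $z\in S$ and let $\tau$ be the return time to $z$ from $z$.

The state space is partitioned into nonempty sets $S_c$, called *branches*. Transitions out of $S_c$ are produced by one piece of code, which takes time $d_c>0$ however many threads execute it. Put

$$p_c=\pi(S_c),\qquad \mu=\sum_cp_cd_c,\qquad R=\Big(\sum_c\sqrt{p_cd_c}\Big)^2.$$

We assume $\mu<\infty$ and allow $R=\infty$.

There are $W$ threads. Their joint state $\mathbf X_n\in S^W$ is adapted to a filtration $(\mathcal F_n)$, and $\mathbf X_0=(z,\dots,z)$. At step $n$, a *schedule* chooses a branch $C_n$ and a nonempty *batch* $B_n$ of threads whose states lie in $S_{C_n}$. Both choices are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the threads in $B_n$ make independent transitions according to $P$, and the others stay where they are. Schedules may be randomized and may depend on $P$ in any way.

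A transition from $z$ starts a cycle, and the next visit of that thread to $z$ completes it. The schedule starts exactly $M$ cycles and stops at the step $\nu$ at which all of them are complete. Thus $\mathbf X_\nu=\mathbf X_0$. Its running time is $T=\sum_{n<\nu}d_{C_n}$, with no charge for scheduling decisions. Sub-paths and boundary terms are treated in Remark 3.

By the strong Markov property, each cycle has the law of $(X_0,\dots,X_\tau)$ started at $z$. Put $U=M\,\mathbb E\tau$. The regenerative formula for $\pi$ gives

$$\mathbb E\sum_{n<\nu:\,C_n=c}|B_n|=Up_c,\qquad \mathbb E\nu\le\mathbb E\sum_{n<\nu}|B_n|=U.\tag{2}$$

The *mean batch size* of branch $c$ is $\bar b_c=Up_c/\mathbb E\#\{n<\nu:C_n=c\}$. It lies in $[1,W]$, and

$$\frac{\mathbb ET}{U}=\sum_c\frac{p_cd_c}{\bar b_c}.\tag{3}$$

Let $\gamma(W)$ be the infimum of $\mathbb ET/U$ over all $M$ and all schedules. Since $\gamma(1)=\mu$, the optimal speedup is $\mu/\gamma(W)$.

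For a bounded function $\Phi$ on $S^W$, we write $P_B\Phi(\mathbf x)$ for its expected value after the threads in $B$ make one transition from $\mathbf x$. We abbreviate $P_{\{i\}}$ to $P_i$.

## 3 THE THRESHOLD SCHEDULE AND ITS MATCHING LOWER BOUND

### 3.1 The Threshold Schedule

**Algorithm 1:** The threshold schedule.

```
Input: M, W, and positive integers b_c with sum of (b_c - 1) at most W - 1
while at least W cycles remain to be started do
    choose a branch c that contains at least b_c threads;
    issue c to all the threads that it contains;
end
complete the remaining work one transition at a time;
```

A suitable branch always exists, since otherwise there would be at most $\sum_c(b_c-1)<W$ threads.

**Theorem 1** (Upper Bound) For any chain as in Section 2, reversible or not, Algorithm 1 satisfies

$$\limsup_{M\to\infty}\frac{\mathbb ET}{U}\le\sum_c\frac{p_cd_c}{b_c}.$$

Moreover, $\gamma(W)\le\Gamma(W)\le R/W$.

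*Proof of Theorem 1.* By (2), the while loop has expected time at most $U\sum_cp_cd_c/b_c$. The remaining work involves at most $2W$ cycles. It therefore takes time at most $2W\max_{k\le M}Z_k$, where $Z_k$ is the serial cost of cycle $k$. The $Z_k$ are identically distributed with finite mean $\mu\mathbb E\tau$. Since $\mathbb E\max_kZ_k\le a+M\mathbb E(Z_1-a)^+$ for every $a$, the remaining work has expected time $o(M)$. This proves the first assertion and $\gamma(W)\le\Gamma(W)$.

If $R<\infty$, take $b_c=\lceil W\sqrt{p_cd_c/R}\,\rceil$. Then $\sum_c(b_c-1)$ is an integer smaller than $W$, and $\sum_cp_cd_c/b_c\le R/W$. □

**Remark 1** Number the branches $1,2,\dots$ so that $p_cd_c$ is nonincreasing. Then

$$\Gamma(W)\le\frac1W\Big(\sum_{c\le W}\sqrt{p_cd_c}\Big)^2+\sum_{c>W}p_cd_c\le3\,\Gamma(W).\tag{4}$$

For the first inequality, apply the preceding choice of thresholds to the first $W$ branches and put $b_c=1$ elsewhere. For the second, feasibility in (1) gives $\sum_{c\le W}b_c\le2W$, so the first term is at most $2\Gamma(W)$ by the Cauchy–Schwarz inequality. Fewer than $W$ thresholds exceed 1, so the second term is at most $\Gamma(W)$.

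### 3.2 A Potential Function for Many Threads

We seek a potential that falls by at most one in expectation when a single thread moves, but rises substantially when a large batch moves. Since the threads end where they start, large batches must then be rare. In this subsection $S$ is finite, and $y$ denotes a state.

Let $\mathbb F$ be the field of quotients of finite sums $\sum_r a_r\xi^r$, with real coefficients and real exponents. Every nonzero $a\in\mathbb F$ is asymptotic to a nonzero constant times $\xi^{e(a)}$ as $\xi\to\infty$. We call $e(a)$ its *exponent* and put $e(0)=-\infty$. Nonzero elements with distinct exponents are linearly independent over $\mathbb R$. Hence $e$ takes finitely many values on any finite-dimensional real subspace of $\mathbb F$.

Proposition 1 concerns one thread and is where reversibility enters. It is an explicit form of two known ideas: the Riemann–Roch dimension count, and specialization from a degenerating algebraic curve to its graph (Baker 2008). The proof below needs neither theory.

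**Proposition 1** Let $P$ be reversible, let $N\ge1$ be an integer, and put $\Omega=S\times\mathbb Z_{\ge0}$. There is a finite-dimensional $\mathbb F$-linear space $V$ of functions $\Omega\to\mathbb F$, with $\dim V\ge N-|S|^2$, such that every nonzero $v\in V$ has the following properties.

(i) The values of $v$ lie in a finite-dimensional real subspace of $\mathbb F$.

(ii) For every $x$, the number $\phi(x)=\max_je(v(x,j))$ is finite, and the smallest $j$ attaining the maximum satisfies

$$j\le\pi(x)\,[N+P\phi(x)-\phi(x)].$$

*Proof of Proposition 1.* Put $w_{xy}=\pi(x)P(x,y)=w_{yx}$. Write $x\sim y$ if $x\ne y$ and $w_{xy}>0$. This defines a connected graph. Let $\mathcal E$ be its edge set and $\Delta_x$ the number of neighbors of $x$. Fix distinct nonzero real numbers $\zeta_y$, $y\in S$. Consider families $(r_x:x\in S)$ of rational functions

$$r_x(u)=\frac{q_x(u)}{\prod_{y\sim x}(u-\zeta_y)^N},\qquad q_x\in\mathbb F[u],\quad\deg q_x\le N\pi(x)+N\Delta_x.$$

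They form a space of dimension at least $N+2N|\mathcal E|$.

Let $[r_x]_{y,n}$ be the coefficient of $(u-\zeta_y)^n$ in the Laurent expansion of $r_x$ at $\zeta_y$. Impose the linear equations

$$[r_x]_{y,n}=\xi^{\,n/w_{xy}}\,[r_y]_{x,-n},\qquad x\sim y,\quad |n|\le N.\tag{5}$$

Because $w_{xy}=w_{yx}$, the equations for $(x,y,n)$ and $(y,x,-n)$ are equivalent. The solution space therefore has dimension at least

$$N+2N|\mathcal E|-(2N+1)|\mathcal E|\ge N-|S|^2.$$

For a solution, let $v(x,j)$ be the coefficient of $u^j$ in the Taylor expansion of $r_x$ at 0. This map is linear and injective, and we let $V$ be its image. Every Taylor or Laurent coefficient of $r_x$ at these points is a real linear combination of the coefficients of $q_x$. This proves (i).

Now fix a nonzero solution. If $r_x=0$, then $\phi(x)=-\infty$. Otherwise, let $a$ be the largest exponent of a coefficient of $q_x$, and put $\bar r_x=\lim_{\xi\to\infty}\xi^{-a}r_x$. This is a nonzero real rational function. Each Taylor or Laurent coefficient of $r_x$ has exponent at most $a$, with equality exactly when the same coefficient of $\bar r_x$ is nonzero. Hence $\phi(x)=a$, and the smallest maximizing $j$ is the order $j_x\ge0$ of $\bar r_x$ at 0.

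For $y\sim x$, let $n_{xy}\ge-N$ be the order of $\bar r_x$ at $\zeta_y$. Counting the zeros of the numerator gives

$$j_x+\sum_{y\sim x}n_{xy}\le N\pi(x).\tag{6}$$

We claim that, whenever $\phi(x)$ is finite and $y\sim x$,

$$n_{xy}\ge w_{xy}\,(\phi(x)-\phi(y)).\tag{7}$$

If $n_{xy}\le N$, take exponents in (5) with $n=n_{xy}$. This gives $\phi(x)\le n_{xy}/w_{xy}+\phi(y)$, which is (7). If $n_{xy}>N$ and $\phi(y)\ge\phi(x)$, then (7) is immediate.

It remains to exclude the case in which $n_{xy}>N$ and $\phi(y)<\phi(x)$. Sum (6) over $D=\{x':\phi(x')\ge\phi(x)\}$. An edge $x'y'$ inside $D$ contributes $n_{x'y'}+n_{y'x'}\ge0$. Indeed, either both orders are at most $N$ and (7) applies to both, or one exceeds $N$ and the other is at least $-N$. An edge from $x'\in D$ to $y'\notin D$ contributes $n_{x'y'}>0$, because either this order exceeds $N$ or (7) applies. The edge $xy$ leaves $D$, so $n_{xy}\le N\pi(D)\le N$. This contradiction proves the claim.

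By (7) and connectedness, $\phi$ is finite everywhere. Substituting (7) into (6) proves (ii). □

Let $V^{\otimes n}$ be the span of the functions $v_1(\omega_1)\cdots v_n(\omega_n)$, $v_i\in V$, on words $\omega\in\Omega^n$. For $a\ge0$ and an integer $s\ge1$, define

$$\rho(a,s)=\min_{0\le j\le s}\frac{a^j}{s(s-1)\cdots(s-j+1)},$$

where the term $j=0$ equals 1. This function is continuous and nondecreasing in $a$, and $\rho(a,s)\le a/s$.

Proposition 2 is a variant of the local lemma for subspaces of Ambainis, Kempe, and Sattath (2012). Its induction follows the style of Golod and Shafarevich (1964) and Rosenfeld (2020). The minimum over $j$ is what will give the sharp asymptotic constant.

**Proposition 2** Consider finitely many finite sets $A_\ell\subset\Omega$ and integers $s_\ell\ge1$. Call a word *good* if, for every $\ell$, at most $s_\ell$ of its positions carry a letter of $A_\ell$. Suppose that for some $\lambda>0$,

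$$\dim V\ge\lambda+\sum_\ell|A_\ell|\,\rho\Big(\frac{(W-1)|A_\ell|}{\lambda},\,s_\ell\Big).\tag{8}$$

Then some nonzero $F\in V^{\otimes W}$ vanishes on every word that is not good.

*Proof of Proposition 2.* Let $G_n$ consist of the elements of $V^{\otimes n}$ that vanish outside the good words. Put $g_n=\dim G_n$, with $G_0=\mathbb F$. We prove by induction that $g_{n+1}\ge\lambda g_n$ for $0\le n<W$. At stage $n$, the induction hypothesis gives $g_{n-j}\le\lambda^{-j}g_n$ for $j\le n$.

Let $I_\ell$ be the set of words of length $n$ with at least $s_\ell$ letters in $A_\ell$. Let $r_\ell$ be the rank of the evaluations at these words, viewed as linear functionals on $G_n$. If $s_\ell>n$, then $r_\ell=0$. Otherwise, choose $r_\ell$ words of $I_\ell$ whose evaluations are linearly independent.

Subwords of good words are good. Fixing the letters at $j$ given positions therefore maps $G_n$ linearly into $G_{n-j}$. Evaluation at any word with those letters in those positions factors through this map, so at most $g_{n-j}$ of the chosen words have them. For $j\le s_\ell$, count the pairs formed by a chosen word and a set of $j$ positions at which its letters lie in $A_\ell$. We obtain

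$$r_\ell\binom{s_\ell}{j}\le\binom nj|A_\ell|^jg_{n-j}\le\frac{g_n}{j!}\Big(\frac{(W-1)|A_\ell|}{\lambda}\Big)^j.$$

Thus $r_\ell\le g_n\,\rho((W-1)|A_\ell|/\lambda,s_\ell)$.

An element $F\in G_n\otimes V$ belongs to $G_{n+1}$ provided that $F(\cdot,o)$ vanishes on $I_\ell$ for every $\ell$ and every $o\in A_\ell$. Since $F(\cdot,o)\in G_n$, this amounts to at most $\sum_\ell|A_\ell|r_\ell$ linear conditions. By (8),

$$g_{n+1}\ge g_n\dim V-\sum_\ell|A_\ell|r_\ell\ge\lambda g_n.$$

Hence $g_W\ge\lambda^W>0$. □

We now combine the two propositions. Take any finite list of triples $(c_\ell,s_\ell,a_\ell)$, where $c_\ell$ is a branch, $s_\ell\ge1$ is an integer, and $a_\ell>0$. With $\max\varnothing=0$, define

$$h_c(s)=\max\{a_\ell:c_\ell=c,\ s_\ell\le s\},\qquad\Lambda_c(b)=\sum_{s=0}^{b-1}h_c(s),\qquad H_0=W-1+\sum_\ell a_\ell\,\rho(a_\ell,s_\ell).$$

**Proposition 3** Let $P$ be reversible, $W\ge2$, and $H>H_0$. There is a function $\Phi:S^W\to\mathbb R$ such that, whenever $x_i\in S_c$ for all $i\in B$,

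$$P_B\Phi(\mathbf x)-\Phi(\mathbf x)\ge\frac{\Lambda_c(|B|)}{Hp_c}-|B|.\tag{9}$$

*Proof of Proposition 3.* Take $V$ from Proposition 1, and put

$$\lambda=\frac{N(W-1)}{H},\qquad A_\ell=\Big\{(x,j)\in\Omega:\ x\in S_{c_\ell},\ j<\frac{N\pi(x)a_\ell}{Hp_{c_\ell}}\Big\}.$$

As $N\to\infty$, we have $|A_\ell|/N\to a_\ell/H$. The right side of (8), divided by $N$, thus tends to $H_0/H<1$. Fix $N$ so large that (8) holds, take $F$ from Proposition 2, and define

$$\Phi(\mathbf x)=\frac1N\max_{j_1,\dots,j_W}e\big(F((x_1,j_1),\dots,(x_W,j_W))\big).$$

By Proposition 1(i), the values of $F$ lie in a finite-dimensional real space, so the maximum is attained. It is finite for some $\mathbf x$, because $F\ne0$. Fixing all letters but one in $F$ gives an element of $V$. By Proposition 1(ii), finiteness is therefore preserved when one coordinate of $\mathbf x$ is changed. Hence $\Phi$ is finite everywhere.

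Fix $\mathbf x$, and choose a maximizing $(j_1,\dots,j_W)$ with the smallest sum. For a thread $i$, let $v\in V$ be obtained by fixing the letters $(x_k,j_k)$, $k\ne i$. For this $v$ we have $\phi(x_i)=N\Phi(\mathbf x)$, and $j_i$ is the smallest maximizer. Also, $\phi(y)$ is at most $N$ times the value of $\Phi$ at $\mathbf x$ with $x_i$ replaced by $y$. Proposition 1(ii) gives

$$1+P_i\Phi(\mathbf x)-\Phi(\mathbf x)\ge\frac{j_i}{N\pi(x_i)}\ge0.\tag{10}$$

The word $((x_k,j_k))_{k\le W}$ is good, since $F$ does not vanish on it. Let $B$ be a nonempty set of threads in $S_c$. If $c_\ell=c$ and $s_\ell<|B|$, then $(x_i,j_i)\notin A_\ell$ for some $i\in B$. By (10), some $i\in B$ therefore satisfies

$$P_i\Phi(\mathbf x)-\Phi(\mathbf x)\ge\frac{h_c(|B|-1)}{Hp_c}-1.\tag{11}$$

If there is no such $\ell$, then $h_c(|B|-1)=0$ and (11) holds for every $i\in B$.

We prove (9) by induction on $|B|$, the empty case being trivial. Choose $i$ as in (11) and write $P_B=P_iP_{B\setminus\{i\}}$. After thread $i$ moves, the other threads of $B$ are still in $S_c$. The induction hypothesis gives

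$$P_B\Phi(\mathbf x)\ge P_i\Phi(\mathbf x)+\frac{\Lambda_c(|B|-1)}{Hp_c}-(|B|-1).$$

Together with (11), this proves (9). □

### 3.3 The Lower Bound on the Running Time

We again allow $S$ to be countable. Proposition 4 turns the potential into a constraint on all schedules, and Theorems 2 and 3 draw the consequences.

**Proposition 4** Let $P$ be reversible and $W\ge2$. For every finite list of triples as above, every $M$, and every schedule,

$$\sum_c\frac1{Up_c}\,\mathbb E\sum_{n<\nu:\,C_n=c}\Lambda_c(|B_n|)\le H_0.\tag{12}$$

*Proof of Proposition 4.* Only the finitely many listed branches have $\Lambda_c\ne0$. Let $S'$ be a finite set that contains $z$ and meets each of them. Let $Q(x,\cdot)$ be the law of the first state of $S'$ visited from $x$, counting time 0.

The chain watched only on $S'$ has transition matrix $P'=PQ$, restricted to $S'$. It is irreducible. Reversing the paths between successive visits to $S'$ shows that it is reversible with respect to $\pi(\cdot\mid S')$. Put $p'_c=\pi(S_c\mid S')$. For $H>H_0$, let $\Phi'$ be the potential that Proposition 3 gives for $P'$. Define the bounded function

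$$\Phi(\mathbf x)=\mathbb E\,\Phi'(Y_1,\dots,Y_W),\qquad Y_i\sim Q(x_i,\cdot)\text{ independent}.$$

Consider a batch $B$ in branch $c$, and let $B'=\{i\in B:x_i\in S'\}$. For $x\notin S'$ we have $PQ(x,\cdot)=Q(x,\cdot)$, while $Y_i=x_i$ for $i\in B'$. Therefore

$$P_B\Phi(\mathbf x)-\Phi(\mathbf x)=\mathbb E\big[P'_{B'}\Phi'(\mathbf Y)-\Phi'(\mathbf Y)\big]\ge\frac{\Lambda_c(|B'|)}{Hp'_c}-|B|,$$

where the fraction is read as 0 for an unlisted branch.

Since $\Phi$ is bounded and $\mathbb E\nu<\infty$, optional stopping shows that the expected sum of these drifts over $n<\nu$ equals $\mathbb E\Phi(\mathbf X_\nu)-\Phi(\mathbf X_0)=0$. By (2),

$$\sum_{c\text{ listed}}\frac1{p'_c}\,\mathbb E\sum_{n<\nu:\,C_n=c}\Lambda_c(|B'_n|)\le HU.$$

Let $S'\uparrow S$, using monotone convergence and $p'_c\to p_c$. Then let $H\downarrow H_0$. □

**Theorem 2** (Bounds on Mean Batch Sizes) Let $P$ be reversible. For every $W$, every $M$, and every schedule,

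$$\sum_c\frac{(\bar b_c-1)^2}{\bar b_c}\le32\,(W-1).\tag{13}$$

Moreover, for every $\varepsilon>0$ there is a constant $\beta_\varepsilon$, depending only on $\varepsilon$, such that

$$\sum_c(\bar b_c-\beta_\varepsilon)^+\le(2+\varepsilon)(W-1).\tag{14}$$

*Proof of Theorem 2.* We will have $\beta_\varepsilon\ge1$, so the case $W=1$ is trivial. It suffices to bound each sum over a finite set $\mathcal C$ of branches with $\bar b_c>1$.

For (13), use one triple $(c,s,a)$ for each $c\in\mathcal C$. Writing $b=\bar b_c$, choose

$$s=\lceil b/4\rceil<b,\qquad a=\frac s2\Big(1-\frac sb\Big).$$

Since $\Lambda_c(k)\ge a(k-s)$, this branch contributes at least $a(1-s/b)$ to the left side of (12). It contributes at most $a^2/s$ to $H_0$. The difference is $\frac s4(1-s/b)^2$, and these differences sum to at most $W-1$.

If $b\le4$, then $s=1$ and the difference is at least $(b-1)^2/(16b)$. If $b>4$, then $u=s/b$ lies in $[1/4,1/2]$, where $u(1-u)^2\ge1/8$. The difference is then at least $b/32\ge(b-1)^2/(32b)$. This proves (13).

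For (14), put $\theta=2/(2+\varepsilon)$. Taking $j=\lfloor(1-\sqrt\theta)s\rfloor$ in the definition of $\rho$ gives $\rho(\theta s,s)\le\theta^{j/2}$. Hence $\kappa=\sum_{s\ge1}s\,\rho(\theta s,s)$ is finite.

Use the triples $(c,s,\theta s)$ for $c\in\mathcal C$ and $1\le s<W$. Then $H_0\le W-1+\theta\kappa|\mathcal C|$, and $\Lambda_c(k)=\theta k(k-1)/2$ for $c\in\mathcal C$ and $k\le W$. By (2) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{n<\nu:\,C_n=c}|B_n|^2\ge Up_c\bar b_c.$$

Thus (12) yields $\frac\theta2\sum_{c\in\mathcal C}(\bar b_c-1)\le W-1+\theta\kappa|\mathcal C|$. As $\mathcal C$ is arbitrary, (14) holds with $\beta_\varepsilon=1+2\kappa$. □

**Theorem 3** (Optimal Running Time) Let $P$ be reversible. For every $W\ge1$,

$$\Gamma(W)/34\le\gamma(W)\le\Gamma(W).$$

Furthermore,

$$R/2\le\liminf_{W\to\infty}W\gamma(W)\le\limsup_{W\to\infty}W\gamma(W)\le R.\tag{15}$$

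In particular, the optimal speedup is of order $W$ if $R<\infty$, and is $o(W)$ if $R=\infty$.

*Proof of Theorem 3.* The upper bounds are in Theorem 1. Given any schedule, put $b_c=\lceil\bar b_c/34\rceil$. If $\bar b_c\le34$, then $b_c=1$. Otherwise,

$$b_c-1<\frac{\bar b_c}{34}\le\frac{\bar b_c-2}{32}\le\frac{(\bar b_c-1)^2}{32\,\bar b_c}.$$

By (13), these thresholds are feasible in (1). By (3), $\Gamma(W)\le34\,\mathbb ET/U$.

For a finite set $\mathcal C$ of branches, (3), (14), and the Cauchy–Schwarz inequality give

$$\gamma(W)\ge\frac{\big(\sum_{c\in\mathcal C}\sqrt{p_cd_c}\big)^2}{(2+\varepsilon)W+\beta_\varepsilon|\mathcal C|}.\tag{16}$$

Multiply by $W$ and let $W\to\infty$. Then let $\varepsilon\downarrow0$ and let $\mathcal C$ increase to the set of all branches. □

**Remark 2** The bound (16) involves the chain only through $(p_c)$. Hence (15) also holds when the reversible chain changes with $W$ while $(p_c,d_c)$ stays fixed.

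For $K$ equally likely branches of unit cost, apply Jensen's inequality to (13) with the convex function $(1-u)^2/u$ of $u=1/\bar b_c$. The speedup $\sigma=U/\mathbb ET$ of any schedule then satisfies $(\sigma-1)^2/\sigma\le32W/K$, so

$$\sigma\le1+\sqrt{32W/K}+32W/K.\tag{17}$$

**Remark 3** The estimator of Tang, Glynn, and Zheng (2025) also needs sub-paths and $t-1$ boundary transitions per cycle. If the sub-paths are executed as one block of fixed cost at each visit to $f^{-1}(y)$, that cost can be included in $d_c$.

Suppose instead that all the extra transitions are scheduled individually. Erase them from a run and regard their outcomes as randomization. What remains is a schedule in our sense that is no slower. Conversely, $\pi P^s=\pi$ shows that the sub-paths add at most $(m-1)tUp_c$ expected transitions to branch $c$. Since $P^s(z,S_c)\le p_c/\pi(z)$, the boundary transitions add at most $(t-1)Up_c$. The proof of Theorem 1 applies to this enlarged workload.

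For a reversible chain, the optimal expected time for the full estimator therefore lies between $U\Gamma(W)/34$ and $mt\,U\Gamma(W)+o(M)$.

## 4 EXAMPLES

In Examples 1–3 there are $K$ equally likely branches of unit cost, so $R=K$. The *synchronous schedule* advances every thread once per round, issuing each occupied branch once, and finishes as in Algorithm 1.

**Example 1** (Reversibility is needed) Let the chain rotate deterministically on $\mathbb Z_K$, with one branch per state. All threads can stay together, so $\gamma(W)=1/W$. Jensen's inequality gives $\Gamma(W)\ge K/(K+W-1)$. For $K=W$, the ratio $\Gamma(W)/\gamma(W)$ exceeds $W/2$.

**Example 2** (Both constants in (15) are sharp) First take simple random walk on $\mathbb Z_K$, with $K$ even and one branch per state. Under the synchronous schedule, all threads have the same parity at the start of a round. A round thus takes time at most $K/2$. With (15), this gives $W\gamma(W)\to R/2$.

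Next take the chain on $K$ states that redraws its state uniformly with probability $\delta$ and otherwise stays put, again with one branch per state. Let $\Psi$ count the ordered pairs of distinct threads in the same state. For a batch of size $b$, the expected change of $\Psi$ is at most

$$\frac{2\delta b(W-b)}K-(2\delta-\delta^2)\Big(1-\frac1K\Big)b(b-1)\le\delta\Big[\frac{2b(W-1)}K-(2-\delta)b(b-1)\Big].$$

Optional stopping and $\mathbb E\sum_{n<\nu}|B_n|^2\ge U^2/\mathbb E\nu$ give

$$\frac1{\gamma(W)}\le1+\frac{W-1}{(1-\delta/2)K}.\tag{18}$$

Hence $\liminf_W W\gamma(W)\ge(1-\delta/2)R$, where $\delta>0$ can be arbitrarily small.

**Example 3** (The square-root term in (17) is needed) Let $W\ge2$ and $q\ge1$ be integers, and put $L=4qW$ and $K=qL$. A state is a pair $(g,j)$, where $j\in\{1,\dots,q\}$ and the *regime* $g$ is a map from $\{1,\dots,q\}$ to $\{1,\dots,L\}$. Its branch is $(j,g(j))$. A transition redraws $j$ uniformly and, independently with probability $\delta$, redraws $g$ uniformly. This chain is symmetric, irreducible, and aperiodic.

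Run the threads in epochs, during each of which every thread makes $n$ transitions. We first compute the saving in an epoch whose initial states are independent and stationary. Call two threads *linked* if their initial regimes agree at some $j$. This has probability

$$\eta=1-(1-1/L)^q\in\Big[\frac1{8W},\frac1{4W}\Big].$$

Call a linked pair *isolated* if neither member is linked to a third thread. A given pair is isolated with probability at least $\eta(1-2W\eta)\ge1/(16W)$. The expected number of isolated pairs is thus at least $W/64$.

For each isolated pair, fix a branch that the two regimes share. A member in that branch waits until its partner is ready to execute the same branch, and then they move together. It stops waiting if its partner has finished the epoch. All other transitions are made singly. The time saved by the pair is the smaller of its two numbers of transitions from the shared branch.

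If neither regime is redrawn, these numbers are independent binomial variables with parameters $n$ and $1/q$. Choose $n$ large and then $\delta$ small, so that the expected saving per isolated pair is at least $n/(2q)$. The expected saving per epoch is then at least $Wn/(128q)$.

Now start from $z$, run epochs while at least $Wn$ cycles remain unstarted, and finish singly. As $M\to\infty$, the number of epochs is almost surely asymptotic to $U/(Wn)$. The ergodic theorem for the product chain and Fatou's lemma give

$$\gamma(W)\le1-\frac1{128q}=1-\frac1{64}\sqrt{W/K}.$$

The optimal speedup is therefore at least $1+\frac1{64}\sqrt{W/K}$. For large $q$, this gain is of larger order than the gain permitted by (18).

**Example 4** (The gain over synchronous execution) For an aperiodic chain, the ergodic theorem shows that the long-run time per transition of the synchronous schedule is

$$\frac1W\sum_cd_c\big(1-(1-p_c)^W\big).\tag{19}$$

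Consider the two branches created by the test "$f(x)=y$", with costs $1+(m-1)t$ and 1, and leave out the boundary transitions. Suppose that the first branch has probability $1/W$ and cost $W$. Then (19) exceeds $0.6$, whereas Theorem 1 gives $\gamma(W)\le4/W$. Scheduling alone thus gains a factor of order $W$.

Finally, consider any aperiodic reversible chain with unit costs and $p_c\propto c^{-\alpha}$ for $c=1,2,\dots$. Table 1 follows from (4), (19), and Theorem 3.

Table 1: Order of the speedup as $W\to\infty$ when $p_c\propto c^{-\alpha}$.

| Tail index | Synchronous schedule | Optimal schedule | Independent processors |
|---|---|---|---|
| $1<\alpha<2$ | $W^{1-1/\alpha}$ | $W^{\alpha-1}$ | $W$ |
| $\alpha=2$ | $W^{1/2}$ | $W/(\log W)^2$ | $W$ |
| $\alpha>2$ | $W^{1-1/\alpha}$ | $W$ | $W$ |

## 5 CONCLUSION AND FUTURE WORK

For reversible chains with state-dependent branching, the branch frequencies and costs determine the optimal time on a shared controller within a factor of 34. When $R<\infty$, they determine it within a sharp factor of 2 as $W\to\infty$. Knowledge of the transition matrix and of the full states can therefore improve on the best threshold schedule by only a constant factor.

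Several questions remain. We have not optimized the constant 34. The proof does not cover a branch that is selected by the random outcome of the transition, or a controller that can look ahead along the trajectories. It would also be useful to interpolate between Theorem 3 and Example 1 through a quantitative measure of irreversibility. Lastly, the model omits memory traffic and the cost of scheduling, which an implementation of Algorithm 1 would have to take into account.
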